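# Optimal Robustness of Adversarial Training for Noisy Halfspaces, Measured against All Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare adversarial training of halfspaces with the best robust classifier of any form, for isotropic log-concave inputs in $\mathbb R^d$ and arbitrary labels. Let $\mathsf{OPT}_0$ be the least non-robust error of a halfspace, and $\mathsf B$ the least $\ell_\infty$ robust error of any measurable classifier. We show that adversarial training efficiently finds a halfspace whose robust error, at the same radius, is $\tilde O\big(\mathsf{OPT}_0+d^{1/4}\sqrt{\mathsf B(\mathsf B+\mathsf{OPT}_0)}\big)+\varepsilon$. When $\mathsf{OPT}_0=O(\mathsf B)$, this is an approximation ratio of $\tilde O(d^{1/4})$. We also show that the ratio is optimal up to logarithms. Even without label noise, no learner with polynomially many samples does better, whatever its model class and running time. For $\ell_p$ perturbations with $p\ge2$, the optimal exponent is $\frac{p-2}{4(p-1)}$. The upper bound rests on a localization theorem for log-concave measures whose needles follow a prescribed direction, up to a small error in each coordinate.

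## 1 Introduction

An accurate classifier can fail on almost every input once an adversary may perturb that input slightly (Szegedy et al., 2014). The usual remedy is adversarial training, which takes gradient steps on perturbed examples (Madry et al., 2018). For linear models with noisy labels, it provably competes with the best robust *linear* model. This leaves open whether a more expressive model would have been far more robust.

To state the question, let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with input marginal $\mathcal D_x$. For a Borel classifier $f$, define
$$\mathrm{err}^{p,r}(f)=\mathbb P\big[\exists x':\ \|x'-x\|_p\le r,\ f(x')\ne y\big],\qquad \mathrm{err}(f)=\mathbb P[f(x)\neq y].$$
We identify a vector $w$ with the halfspace $\mathrm{sgn}(w\cdot x)$. There are three benchmarks:
$$\mathsf{OPT}_0=\min_{w\neq0}\mathrm{err}(w),\qquad \mathsf{OPT}_{p,r}=\min_{w\neq0}\mathrm{err}^{p,r}(w),\qquad \mathsf B=\inf_f\mathrm{err}^{p,r}(f).$$
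The last is the robust Bayes error.

Zou, Frei and Gu (2021) proved that adversarial training with a convex loss reaches robust error $\tilde O(d^{1/4}\sqrt{\mathsf{OPT}_{\infty,r}}+d^{1/2}\mathsf{OPT}_{\infty,r})$. With a sigmoidal loss they obtained $O(d^{1/4}\mathsf{OPT}_{\infty,r})$, provided the radius and the noise are small. Their main examples are isotropic log-concave marginals, and they asked what happens for function classes richer than halfspaces.

For their learning problem, that question has two parts. How much more robust can a nonlinear classifier be, and how much of this advantage can be learned? Euclidean isoperimetry bounds the advantage by $\tilde O(\sqrt d)$ for $p=\infty$ and noise-free labels. We know of no better earlier bound, and of no polynomial lower bound under log-concave marginals.

We answer both parts for isotropic log-concave marginals. Throughout,
$$p\in[2,\infty],\qquad \frac1p+\frac1q=1,\qquad \alpha=\frac{2-q}{4}=\frac{p-2}{4(p-1)}.$$
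Thus $\alpha=1/4$ for $p=\infty$. We prove three results.

1. For every radius and every labeling,
$$\mathsf{OPT}_{p,r}=\tilde O\Big(\mathsf{OPT}_0+d^{\alpha}\,\mathsf B^{q/2}(\mathsf B+\mathsf{OPT}_0)^{1-q/2}\Big).\tag{1.1}$$
2. Adversarial training with the sigmoidal loss attains the right side of (1.1), up to an additive $\varepsilon$, in $\mathrm{poly}(d/\varepsilon)$ steps. No restriction on the radius or the noise is needed.
3. There are noise-free problems with $\mathsf B=\tilde O(d^{-\alpha})$ on which any given learner with polynomially many samples has robust error at least $0.48$. The dependence on the noise in the second term of (1.1) is also tight.

So nonlinear classifiers can be more robust by a factor of $d^{\alpha}$, and by no more, up to logarithms. In the worst case, no learner with polynomially many samples can realize that gain.

### 1.1 Additional Related Work

Montasser et al. (2020) and Diakonikolas, Kane and Manurangsi (2020) study robust learning of noisy halfspaces against a linear benchmark. Lange and Vasilyan (2025) obtain error $\mathsf{OPT}_0+\varepsilon$ and Euclidean boundary mass $O(r+\varepsilon)$ under subgaussian log-concave marginals. Lange, Marcussen and Vasilyan (2026) compete with all classifiers of bounded boundary profile under Gaussian inputs. They do not need the labels to be near a halfspace, but their perturbations are Euclidean and their robust risk bound takes time $d^{\tilde O(1/r^2)}$.

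Linear classifiers are exactly optimal in certain two-class Gaussian models (Bhagoji et al., 2019; Dobriban et al., 2020). For other distributions, robustness can require nonlinearity, more data or more computation (Schmidt et al., 2018; Bubeck et al., 2019; Nakkiran, 2019). Our lower bound borrows from Nakkiran the pairing of an easy, fragile feature with a hard, robust one. What we add is a realization inside one isotropic log-concave marginal, with a gap that matches the upper bound.

Needle localization is due to Lovász and Simonovits (1993), and Fradelizi and Guédon (2006) extended it to several constraints. We use linear tilts and third moments as in stochastic localization (Eldan, 2013; Chen and Eldan, 2022). The idea of a random walk that avoids a small set of dangerous directions comes from discrepancy theory (Lovett and Meka, 2015; Bansal et al., 2016). We also use estimates of Klartag (2023) and of Bizeul and Klartag (2025). The recently announced proofs of the KLS conjecture (see Bizeul et al., 2026) are not needed.

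### 1.2 Notation

We write $|x|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for eigenvalues. The letters $c,C$ denote universal constants, and $\tilde O$ hides a universal power of $\log(2d)$. We assume $d\ge2$.

The *dimension* of a log-concave measure is the rank of its covariance. Its density is taken on its affine hull and is upper semicontinuous. A measure $\nu$ is *$T$-strongly log-concave* if $e^{T|x|^2/2}\nu$ is log-concave. In that case $\mathrm{Cov}(\nu)\preceq I/T$ by the Brascamp–Lieb inequality.

### 1.3 Paper Organization

Section 2 proves (1.1), Section 3 analyzes adversarial training, and Section 4 gives the lower bound. Section 5 concludes. The appendices contain the deferred proofs.

## 2 Halfspaces versus Arbitrary Classifiers

We use the following standard properties (see Lovász and Vempala, 2007).

**Fact 2.1.** Marginals of log-concave measures are log-concave. A real log-concave variable of variance $v$ has density at most $v^{-1/2}$, and has mass at least $1/e$ on each side of its mean. An isotropic log-concave density on $\mathbb R^2$ is at least $c$ on the disc of radius $1/9$, and at most $Ce^{-c|x|}$ everywhere.

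Under an isotropic log-concave marginal, it follows that two halfspaces at angle $\varphi$ disagree with probability at most $C\varphi$. Put $r_w=r\|w\|_q/|w|$. Since $\mathrm{err}^{p,r}(w)=\mathbb P[y\,w\cdot x/|w|\le r_w]$, we also have
$$c\min\{r_w,1\}\le \mathrm{err}^{p,r}(w)\le \mathrm{err}(w)+2r_w.\tag{2.1}$$

**Theorem 2.2.** If $\mathcal D_x$ is isotropic and log-concave, then (1.1) holds for all $p\in[2,\infty]$ and $r>0$.

To prove this, we must attack an arbitrary classifier. An attack on a halfspace moves inputs along one fixed direction. A nonlinear classifier may be immune to that attack, because the move can leave the support of the data almost at once. The next theorem shows that a small correction in each coordinate prevents this.

**Theorem 2.3 (Oriented needles).** There are a universal constant $C_1$ and a number $\Lambda=\tilde O(1)$ with the following property. Let $\mu$ be isotropic and log-concave on $\mathbb R^d$. Let $w,\theta$ be unit vectors with $\gamma=w\cdot\theta>0$, and let $0<L\le1/\Lambda$. For every bounded Borel $h\ge0$, there are $z,u\in\mathbb R^d$ such that
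$$w\cdot z=0,\qquad w\cdot u=\gamma,\qquad |u-\theta|\le\Lambda,\qquad \|u-\theta\|_\infty\le\Lambda L,$$
and
$$\gamma\int_{-L}^{L}h(z+su)\,ds\le C_1\int h\,d\mu .$$

The proof reduces $\mu$ to a measure $\nu$ of lower dimension while tracking the vector $\mathrm{Cov}(\nu)\theta$.

Let $\nu$ be a compactly supported log-concave probability measure. A *refinement* of $\nu$ is a random probability measure $\nu'$ with $\mathbb E\nu'=\nu$, each realization of which is a weak limit of measures with log-concave densities relative to $\nu$. Such a $\nu'$ is log-concave, lies in the support of $\nu$, and inherits $T$-strong log-concavity from $\nu$.

**Lemma 2.4 (Halving the dimension).** Let $\nu$ be compactly supported and log-concave, with dimension $m\ge60$ and covariance $\Sigma$. Let $\theta,w$ be vectors with $\theta^\top\Sigma\theta\le3$, and let $0<\delta<1/4$. There is a refinement $\nu'$ of dimension at most $m/2$ such that:

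1. The pair $(\theta\cdot x,w\cdot x)$ has the same mean and covariance under $\nu'$ as under $\nu$.
2. For each norm $\|\cdot\|$, with probability at least $1-4\delta$,
$$\|\mathrm{Cov}(\nu')\theta-\Sigma\theta\|\le \frac{C\log(m/\delta)}{\delta^2\sqrt m}\ \mathbb E\|\Sigma^{1/2}G\|.$$

**Lemma 2.5 (Small translations).** Let $\nu$ be log-concave, with dimension $m\ge1$, density $\rho$ and covariance $\Sigma$. Let $u=\Sigma\theta$, where $\theta^\top\Sigma\theta\le3$. There is a universal $c_0>0$ such that, for $0\le L\le c_0/(\sqrt m\log^5(2m))$,
$$\int\min\{\rho(x+Lu),\rho(x-Lu)\}\,dx\ge0.9 .$$

Halving down to dimension $k$ changes each coordinate of the tracked vector by $\tilde O(k^{-1/2})$. In dimension $k$, Lemma 2.5 supplies needles of length about $k^{-1/2}$. These two scales agree, which gives Theorem 2.3. The known bound $\int|\nabla\rho|\le Cm$ for isotropic $\rho$ (see Eskenazis et al., 2026) allows only length $1/k$, and would lead to the exponent $1/3$ in place of $1/4$. Appendix A proves both lemmas and Theorem 2.3.

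*Proof of Theorem 2.2.* Let $w$ be a unit vector attaining $\mathsf{OPT}_0$. By duality of norms,
$$\Gamma:=\min_{w'}\big\{|w'-w|+r\|w'\|_q\big\}=\max\{w\cdot v:\ |v|\le1,\ \|v\|_p\le r\}>0.$$
If $\Gamma\le1/2$, a minimizer $w'$ has $|w'|\ge1/2$ and makes an angle at most $2\Gamma$ with $w$. So (2.1) gives
$$\mathsf{OPT}_{p,r}\le\mathsf{OPT}_0+C\Gamma.\tag{2.2}$$
This inequality is trivial if $\Gamma>1/2$. It remains to bound $\Gamma$.

Let $v$ be a maximizer. Put $\theta=v/|v|$ and $\gamma=w\cdot\theta=\Gamma/|v|$. Then
$$\gamma\ge\Gamma,\qquad \|\theta\|_p\le r/|v|,\qquad |v|\le r\,d^{1/2-1/p}.\tag{2.3}$$

Fix $\beta>\mathsf B$ and a classifier $f$ with $\mathrm{err}^{p,r}(f)\le\beta$, and put $\Delta=\beta+\mathsf{OPT}_0$. Let $F=\{x:f(x)\ne\mathrm{sgn}(w\cdot x)\}$. Let $N$ be the open set of points at $\ell_p$ distance less than $r$ from both $f^{-1}(1)$ and $f^{-1}(-1)$. Then $\mathcal D_x(F)\le\Delta$. Every point of $N$ is a robust error whatever its label, so $\mathcal D_x(N)\le\beta$.

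Set $L=3C_1\Delta/\gamma$. If $L>1/\Lambda$, then $\Gamma\le\gamma\le3C_1\Lambda\Delta$. Otherwise apply Theorem 2.3 to $h=\mathbf 1_F/\Delta+\mathbf 1_N/\beta$, whose integral is at most $2$.

The set of $s\in[-L,L]$ with $z+su\in F$ has measure at most $2C_1\Delta/\gamma<L$. Since $w\cdot(z+su)=\gamma s$, the classifier $f$ cannot be constant on the needle. Hence some point of the needle lies in the closure of both classes of $f$.

It follows that the set of $s\in[-L,L]$ with $z+su\in N$ has measure at least $\min\{L,r/\|u\|_p\}$. Its measure is also at most $2C_1\beta/\gamma<L$. Therefore
$$\gamma r\le2C_1\beta\|u\|_p\le 2C_1\beta\big(\|\theta\|_p+\Lambda L^{1-2/p}\big),$$
where we used $\|a\|_p\le|a|^{2/p}\|a\|_\infty^{1-2/p}$. Multiplying by $|v|/r$ and applying (2.3), we get
$$\Gamma\le2C_1\beta+C\Lambda\,\beta\, d^{1/2-1/p}(\Delta/\Gamma)^{1-2/p}.$$
Since $2-2/p=2/q$, either $\Gamma\le4C_1\beta$ or $\Gamma=\tilde O(d^\alpha\beta^{q/2}\Delta^{1-q/2})$.

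In all cases, $\Gamma=\tilde O(\mathsf{OPT}_0+d^\alpha\beta^{q/2}\Delta^{1-q/2})$. Let $\beta\downarrow\mathsf B$ and use (2.2). $\square$

## 3 Adversarial Training against the Bayes Benchmark

We use the sigmoidal loss of Zou, Frei and Gu: $\ell(t)=e^{-t/\sigma}$ for $t>0$, and $\ell(t)=2-e^{t/\sigma}$ for $t\le0$. Their algorithm normalizes in $\ell_q$ and projects onto a sphere. We normalize in $\ell_2$ and project onto a convex set.

> **Algorithm 1: Projected adversarial training at scale $\sigma$**
>
> 1. Let $\hat a$ be the average of $yx$ over $\lceil256d/\sigma\rceil$ samples.
> 2. Set $\mathcal W=\{w:\ |w|\le1,\ \hat a\cdot w\ge1/8,\ r\|w\|_q\le10^{-5}\}$ and choose $w_1\in\mathcal W$. If $\mathcal W$ is empty, output an arbitrary halfspace.
> 3. Set $\eta=\sigma^3/d$ and $K=\lceil d/\sigma^4\rceil$. For $k=1,\dots,K$, draw a fresh sample $(x_k,y_k)$ and compute
> $$\delta_k\in\arg\max_{\|\delta\|_p\le r}\ell\Big(\frac{y_kw_k\cdot(x_k+\delta)}{|w_k|}\Big),$$
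> $$w_{k+1}=\Pi_{\mathcal W}\Big(w_k-\eta\,\nabla_w\ell\Big(\frac{y_kw\cdot(x_k+\delta_k)}{|w|}\Big)\Big|_{w=w_k}\Big).$$
> 4. Output $w_1,\dots,w_K$.

**Lemma 3.1.** Let $\mathcal D_x$ be isotropic and log-concave. If $C\,\mathsf{OPT}_{p,r}\le\sigma\le c$, then a uniformly random output of Algorithm 1 has expected robust error $O(\sigma)$.

The proof is in Appendix B. It follows the label-swapping argument of Diakonikolas, Kontonis, Tzamos and Zarifis (2020), as adapted by Zou, Frei and Gu. Combined with Theorem 2.2, it gives a guarantee against every classifier.

**Theorem 3.2.** Let $\mathcal D_x$ be isotropic and log-concave, and let $p\in[2,\infty]$, $r>0$ and $\varepsilon\in(0,1)$. With $\mathrm{poly}(d/\varepsilon)$ samples and projected gradient steps, adversarial training finds a halfspace $\hat w$ with
$$\mathbb E\,\mathrm{err}^{p,r}(\hat w)\le\tilde O\Big(\mathsf{OPT}_0+d^{\alpha}\,\mathsf B^{q/2}(\mathsf B+\mathsf{OPT}_0)^{1-q/2}\Big)+\varepsilon .$$

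*Proof.* Run Algorithm 1 for every dyadic $\sigma\in[c'\varepsilon,1]$, where $c'$ is a small constant. Return the iterate with the least empirical robust error on a fresh sample of size $\mathrm{poly}(d/\varepsilon)$. This empirical error has a closed form for halfspaces.

If $\mathsf{OPT}_{p,r}$ is below a small constant, some $\sigma=\Theta(\mathsf{OPT}_{p,r}+c'\varepsilon)$ satisfies the hypothesis of Lemma 3.1. Hoeffding's inequality then gives $\mathbb E\,\mathrm{err}^{p,r}(\hat w)\le C\,\mathsf{OPT}_{p,r}+\varepsilon$. For larger $\mathsf{OPT}_{p,r}$, that bound is trivial. Now apply Theorem 2.2. $\square$

For $p=\infty$, the first term is always $\tilde O(\mathsf{OPT}_0+d^{1/4}\sqrt{\mathsf B})$. It is $\tilde O(d^{1/4}\mathsf B)$ whenever $\mathsf{OPT}_0=O(\mathsf B)$. The expressions $d^{1/4}\sqrt{\mathsf{OPT}_{\infty,r}}$ and $d^{1/4}\mathsf{OPT}_{\infty,r}$ of Zou, Frei and Gu thus reappear with the robust Bayes error as the benchmark. Against halfspaces, Lemma 3.1 shows that the dimension factor can be removed. We show next that against all classifiers it cannot.

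## 4 Lower Bounds for Arbitrary Learners

A learner is any measurable, possibly randomized, map from samples to classifiers.

**Theorem 4.1.** Let $p\in[2,\infty]$ and $r=15d^{1/p-1/2}$. Let $s\ge3$ and $m\ge1$ be integers with $ms\le d/2$, and put
$$\tau=s^3m^{-1/2},\qquad \beta=s^2(m/d)^{1/2-1/p}.$$
For every learner using $n\le2^s/(400d^2)$ samples, there are distributions with isotropic log-concave marginals of each of the following kinds.

1. $\mathsf{OPT}_0=0$ and $\mathsf B=O(\tau+\beta)$, and the learner's expected robust error is at least $0.48$. Moreover, $\mathsf{OPT}_{p,r}\ge c$.
2. $\mathsf{OPT}_0=O(\tau)$ and $\mathsf B=O(\beta)$, and the learner's expected robust error is at least $0.48-O(\tau)$.

*Proof.* **The marginal.** Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. For a table $\omega:\{\pm1\}^{s-2}\to\{\pm1\}$ and $a\in\mathbb R^s$, define
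$$\phi(a)=\omega(\mathrm{sgn}\,a_3,\dots,\mathrm{sgn}\,a_s)\prod_{i=1}^s\chi(sa_i).$$
This function is smooth. Its first partial derivatives are $O(s)$ and its second are $O(s^2)$. It is odd in $a_1$ and in $a_2$. So under the standard Gaussian it is centered, it is uncorrelated with every coordinate, and its law does not depend on $\omega$. Also $\mathbb E\phi^2\ge(1-0.8/s)^s\ge0.2$.

For $z=(z^{(1)},\dots,z^{(m)})\in\mathbb R^{ms}$, put $P(z)=m^{-1/2}\sum_j\phi(z^{(j)})$. There are constants $C_2,C_3$ with
$$\|\nabla^2P\|_{\mathrm{op}}\le C_2\tau,\qquad r\|\nabla P\|_q\le C_3\beta.\tag{4.1}$$
Let $z$ be standard Gaussian, let $\zeta$ be an independent variable with density $e^{-|\zeta|}/2$, and set $t=P(z)+C_2\tau\zeta$. Up to an additive constant, the negative log-density of $(z,t)$ is
$$\max_{\pm}\Big\{\frac{|z|^2}2\pm\frac{t-P(z)}{C_2\tau}\Big\}.$$
By (4.1), both functions in the maximum are convex. Hence $(z,t)$ is log-concave.

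Let $e=(d-ms)^{-1/2}(1,\dots,1)\in\mathbb R^{d-ms}$, and let $g$ be an independent standard Gaussian on $e^\perp$. Put $\bar t=t/\sqrt{\mathrm{Var}\,t}$ and
$$x=(z,\ g+\bar t e),\qquad x^\circ=(z,g).$$
Since $t$ is centered and uncorrelated with $z$, the vector $x$ is isotropic and log-concave.

**A robust classifier.** The Berry–Esseen theorem gives $\mathbb P[|P|\le a]\le C(a+m^{-1/2})$ for $a\ge0$. For $t_0$ uniform on $[0,\tau]$, it follows that
$$\mathbb P[|P-t_0|\le C_3\beta]\le\min\{1,2C_3\beta/\tau\}\ \mathbb P[|P|\le\tau+C_3\beta]\le C\beta .$$
Fix a value $t_0$ satisfying this bound, independently of $\omega$, and let $f(x)=\mathrm{sgn}(P(z)-t_0)$.

By (4.1), an attack can change $f(x)$ only with probability $O(\beta)$. Also
$$\mathbb P[f(x)\ne\mathrm{sgn}\,t]\le\mathbb P[|P|\le\tau+C_2\tau|\zeta|]=O(\tau).$$
Use the labels $y=\mathrm{sgn}\,t$ for part 1 and $y=f(x)$ for part 2. Since $\mathrm{sgn}\,t$ is a halfspace in $x$, the claims about $\mathsf{OPT}_0$ and $\mathsf B$ follow.

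**The learner fails.** With probability at least $0.99$ we have $|\bar t|\le10$, and then $\|x-x^\circ\|_p\le r$. The adversary moves $x$ to $x^\circ$.

Choose $\omega$ uniformly at random. The training set involves at most $nm$ entries of $\omega$, and the test point involves at most $m$. They share an entry with probability at most $nm^22^{2-s}\le0.01$.

Suppose they share none. Condition on the variables $z,g,\zeta$ of the training points, the entries these points involve, the learner's randomness, and the test vector $x^\circ$. This fixes the prediction $\hat f(x^\circ)$. Negating the test variable $\zeta$ and all remaining entries of $\omega$ preserves the conditional law and negates $t$. Therefore
$$\mathbb P[\hat f(x^\circ)\ne\mathrm{sgn}\,t]\ge0.495.$$
Averaged over $\omega$, the robust error is at least $0.485$ in part 1 and $0.485-O(\tau)$ in part 2. In each part, some $\omega$ gives at least the average.

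Finally, for a halfspace $w$, the variable $w\cdot x^\circ$ is uncorrelated with $\bar t$. Unless it vanishes identically, the pair is isotropic and log-concave after scaling. In either case, Fact 2.1 shows that $|\bar t|\le10$ and $\mathrm{sgn}(w\cdot x^\circ)\neq\mathrm{sgn}\,t$ hold together with probability at least $c$. So $\mathsf{OPT}_{p,r}\ge c$ in part 1. $\square$

**Corollary 4.2 (Optimal ratio).** Suppose a learner guarantees expected robust error at most $R\,\mathsf B+0.1$ for all isotropic log-concave marginals with noise-free halfspace labels. If it uses $d^{O(1)}$ samples, then $R=\Omega(d^\alpha/\log^3d)$. If $R\le d^{\alpha-\xi}$ for a fixed $0<\xi\le\alpha$, then it uses $2^{\Omega(d^{\xi/3})}$ samples.

*Proof.* Take $m=\lceil d^{2\alpha}\rceil$ in part 1. Then $\tau+\beta=O(s^3d^{-\alpha})$, so any learner with at most $2^s/(400d^2)$ samples has $R\ge cd^\alpha/s^3$. Choose $s=O(\log d)$ for the first claim, and $s$ a small multiple of $d^{\xi/3}$ for the second. $\square$

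**Remark 4.3.** In part 2, take $s=\Theta(\log d)$ and $s^7\le m\le d^{2\alpha}$. Then $\beta\le\tau=o(1)$ and $d^\alpha\beta^{q/2}\tau^{1-q/2}\le s^3$, while the learner has constant robust error. So Theorem 3.2 is tight up to logarithms for noise bounds ranging from $\tilde O(d^{-\alpha})$ to $1/\mathrm{polylog}(d)$.

## 5 Conclusion and Future Work

For halfspaces under isotropic log-concave marginals, the best approximation to the robust Bayes error achievable with polynomially many samples has ratio $\tilde\Theta(d^{(p-2)/(4(p-1))})$. Adversarial training of a linear model attains this ratio, and (1.1) describes how its guarantee changes with label noise.

We did not optimize the logarithms. Our upper bound uses log-concavity in all dimensions, which is stronger than the two-dimensional assumptions of Zou, Frei and Gu. Our lower bound is a worst case over marginals and radii, so richer models may still help on particular distributions. It would be interesting to identify the log-concave marginals on which a nonlinear advantage exists and can be learned by gradient descent.

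## Appendix A Proofs for Oriented Needles

We use the following known results.

**Fact A.1.** Let $X$ be isotropic and log-concave in $\mathbb R^m$.

- **(a)** For all $\theta$, $\|\mathbb E(\theta\cdot X)XX^\top\|_F^2\le\kappa^2|\theta|^2$, where $\kappa^2=C\log(2m)$ (Klartag, 2023; see Bizeul and Klartag, 2025, (10) and (33)).
- **(b)** For every nonnegative, convex, positively homogeneous $g$, $\mathbb Eg(G)\le C\log(2m)\,\mathbb Eg(X)$ (Bizeul and Klartag, 2025, Theorem 1.5).
- **(c)** Suppose the law $\mu$ of $X$ has compact support, and let $T=c/\log^2(2m)$. Stochastic localization gives $t$-strongly log-concave random measures $\mu_t$ with $\mathbb E\mu_t=\mu$. Their means and covariances satisfy $da_t=A_t\,dB_t$ for a Brownian motion $B_t$. With probability at least $0.9$, we have $I/2\preceq A_t\preceq2I$ for all $t\le T$ (Bizeul and Klartag, 2025, Section 2 and (44)).
- **(d)** If a random vector $\xi$ satisfies $\mathbb Ee^{v\cdot\xi}\le e^{\sigma^2|v|^2/2}$ for all $v$, then $\mathbb E\|\xi\|\le C\sigma\,\mathbb E\|G\|$ for every norm (Talagrand, 2014).
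- **(e)** If $Y$ has a log-concave density $\rho$ on $\mathbb R^m$, then $\mathrm{Var}(\log\rho(Y))\le m$ (Fradelizi, Madiman and Wang, 2016).

### A.1 Proof of Lemma 2.4

Consider a compactly supported log-concave measure with mean $a$ and covariance $A$. Suppose $|z\cdot(x-a)|\le1$ on its support. *Splitting along $z$* multiplies the measure by $1\pm z\cdot(x-a)$, with a fair random sign. This is a refinement. It changes the mean of a function $F$ by $\pm\mathrm{Cov}(F,z\cdot x)$. By the law of total covariance, the two new covariances satisfy
$$\tfrac12(A_++A_-)=A-Azz^\top A.\tag{A.1}$$

We first record a form of classical localization.

**Lemma A.2.** Let $\nu$ be compactly supported and log-concave on $\mathbb R^m$. Let $F:\mathbb R^m\to\mathbb R^n$ be continuous, with $n<m$. There is a refinement $\nu'$ of dimension at most $n$ with $\int F\,d\nu'=\int F\,d\nu$.

*Proof.* Let $R>0$ bound the diameter of the support. At each step, choose a unit vector $z$ in the span of the top $n+1$ eigenvectors of the current covariance $A$, with $\mathrm{Cov}(F,z\cdot x)=0$. Split along $z/R$.

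By (A.1), the expected trace falls by at least $\lambda_{n+1}(A)^2/R^2$. Thus $\lambda_{n+1}(A)\to0$ almost surely. The measures form a martingale on a compact set, so they converge weakly almost surely. The limit is the required refinement. $\square$

*Proof of Lemma 2.4.* The statement is affinely invariant. So assume that $\nu$ is isotropic on $\mathbb R^m$, with $|\theta|^2\le3$ and with support of diameter $R$.

We will preserve the means of the five monomials of degrees one and two in $(\theta\cdot x,w\cdot x)$. This gives part 1. It also means that, for every measure $\pi$ we meet,
$$u(\pi):=\mathrm{Cov}(\pi)\theta=\int(\theta\cdot x)\,x\,d\pi .$$

Put $b=\lfloor m/10\rfloor\ge6$ and $\eta=\delta/(3m^2)$. Choose an integer $N\ge b$ and define $t>0$ by
$$Nt^2=2m\log(1+1/\eta)/\delta.$$
Take $N$ so large that $t\le\sqrt\eta/(2R)$.

**The walk.** Let $a$ and $A$ be the mean and covariance of the current measure $\pi$, and put
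$$M=\int(\theta\cdot x)(x-a)(x-a)^\top d\pi.$$
Let $S$ be the sum of $vv^\top$ over all previous increments $v$ of $u$.

Stop if $\lambda_{4b}(A)<\eta$, which we call *success*. Also stop if $\mathrm{tr}A>m/\delta$, or after $N$ steps. Otherwise choose $z\ne0$ in the span of the top $4b$ eigenvectors of $A$ such that:

- (i) $z\cdot x$ is uncorrelated with the five monomials.
- (ii) $A^{1/2}z$ is orthogonal to the $b$ eigenvectors of $A^{-1/2}MA^{-1/2}$ whose eigenvalues are largest in absolute value.
- (iii) $Mz$ is orthogonal to the top $b$ eigenvectors of $A$.
- (iv) $Mz$ is orthogonal to the top $b$ eigenvectors of $S$.

These are $3b+5<4b$ linear conditions, so such a $z$ exists. Scale it so that $z^\top Az=t^2$. Then $|z|\le t/\sqrt\eta\le1/(2R)$, and we split along $z$. The support does not change, so $A$ stays invertible. By (i), the five means are preserved and the increment of $u$ is $\pm Mz$.

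**The walk usually succeeds.** Let $\Psi=\log\det(I+A/\eta)\ge0$. By concavity and (A.1), its expected change in one step is at most
$$\log\big(1-z^\top A(A+\eta I)^{-1}Az\big)\le-t^2/2.$$
The inequality holds because $z$ is spanned by eigenvectors with eigenvalues at least $\eta$.

Initially $\Psi=m\log(1+1/\eta)$, so the expected number of steps is at most $\delta N$. Hence the walk takes $N$ steps with probability at most $\delta$. By (A.1), $\mathrm{tr}A$ is a nonnegative supermartingale, so it ever exceeds $m/\delta$ with probability at most $\delta$. Success therefore has probability at least $1-2\delta$.

**The change in $u$ is subgaussian.** Fact A.1(a) gives $\|A^{-1/2}MA^{-1/2}\|_F^2\le3\kappa^2$. By (ii), $|A^{-1/2}Mz|^2\le3\kappa^2t^2/b$. By (iii),
$$|Mz|^2\le\lambda_{b+1}(A)\,|A^{-1/2}Mz|^2\le\frac{3m\kappa^2t^2}{\delta b^2}=:D.$$
In particular, $\mathrm{tr}S\le ND$ throughout.

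By (iv), an update leaves $S$ unchanged on the span of its top $b$ eigenvectors. On the orthogonal complement, the updated matrix has norm at most $\lambda_{b+1}(S)+D\le ND/b+D$. By induction, at all times,
$$\|S\|_{\mathrm{op}}\le\sigma^2:=\frac{2ND}{b}\le\frac{C\log^2(m/\delta)}{\delta^2m}.$$

Let $\xi$ be the accumulated change in $u$. Since $\cosh s\le e^{s^2/2}$, the process $\exp(v\cdot\xi-v^\top Sv/2)$ is a supermartingale for every $v$. So the final value of $\xi$ satisfies the hypothesis of Fact A.1(d). By Markov's inequality, with probability at least $1-\delta$,
$$\|\xi\|\le C(\sigma/\delta)\,\mathbb E\|G\|.\tag{A.2}$$

**Removing the thin directions.** Let $\bar\nu$ be the stopped measure and $\bar A$ its covariance. Let $P$ be the projection onto the top $4b$ eigenvectors of $\bar A$, and put $Q=I-P$. Apply Lemma A.2 to $\bar\nu$, preserving the five means and the mean of $(\theta\cdot x)Px$. The result $\nu'$ has dimension at most $4b+5\le m/2$.

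The vector $\xi'=u(\nu')-u(\bar\nu)$ lies in the range of $Q$ and has mean zero given $\bar\nu$. On success, Cauchy–Schwarz and the law of total covariance give
$$\mathbb E\big[|\xi'|^2\mid\bar\nu\big]\le\mathbb E\big[|Q\,\mathrm{Cov}(\nu')\theta|^2\mid\bar\nu\big]\le3\,\mathbb E\big[\mathrm{tr}(Q\,\mathrm{Cov}(\nu'))\mid\bar\nu\big]\le3\,\mathrm{tr}(Q\bar A)\le\delta/m.$$
So $|\xi'|\le m^{-1/2}$ with overall probability at least $1-3\delta$.

By Jensen's inequality, every vector $v$ satisfies
$$\|v\|\le\sqrt{\pi/2}\ |v|\ \mathbb E\|G\|.\tag{A.3}$$
Applying (A.3) to $\xi'$ and adding (A.2) proves part 2. $\square$

### A.2 Proof of Lemma 2.5

**Staying in the support.** First suppose that $\nu$ has compact support $K$. For $x\in K$, define
$$\|v\|_x=\inf\{s>0:\ x\pm v/s\in K\}.$$
This is subadditive in $v$, and it can only increase if $K$ is replaced by a subset. Fix $0<\delta<1/4$. We prove by induction on $m$ that, for $X\sim\nu$ and a large constant $C'$,
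$$\mathbb P\big[\|u\|_X>C'\delta^{-3}\sqrt m\log^2(2m/\delta)\big]\le5\delta\log_2(2m).\tag{A.4}$$
A measure of dimension zero has $u=0$ and needs no estimate.

Translate $\nu$ to have mean zero. For $\epsilon=\delta/m$, log-concavity gives
$$\nu((1-\epsilon)K)=(1-\epsilon)^m\int_K\rho((1-\epsilon)x)\,dx\ge(1-\epsilon)^m\,\mathbb E\Big(\frac{\rho(0)}{\rho(X)}\Big)^{\epsilon}\ge1-\delta .$$
The last step uses Jensen's inequality and $\mathbb E\log\rho(X)\le\log\rho(0)$.

Let $\|\cdot\|$ be the norm with unit ball $K\cap(-K)$. On the event $X\in(1-\epsilon)K$, convexity gives
$$\|v\|_X\le(m/\delta)\|v\|\quad\text{for all }v.\tag{A.5}$$
Applying Fact A.1(b) to the gauge of $K$, and using the symmetry of $G$, we get $\mathbb E\|\Sigma^{1/2}G\|\le C\log(2m)$.

If $m<60$, then (A.3) in isotropic coordinates gives $\|u\|\le C$, and (A.5) proves (A.4).

If $m\ge60$, draw $\nu'$ from Lemma 2.4 and then draw $X\sim\nu'$. The law of $X$ is still $\nu$. Put $u'=\mathrm{Cov}(\nu')\theta$. By Lemma 2.4 and (A.5), with probability at least $1-5\delta$,
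$$\|u-u'\|_X\le C\delta^{-3}\sqrt m\log^2(2m/\delta).$$
Since $\nu'$ is supported in $K$ and has dimension at most $m/2$, the induction hypothesis bounds $\|u'\|_X$. Adding the two bounds proves (A.4), provided $C+C'/\sqrt2\le C'$.

Now take $\delta=1/(500\log_2(2m))$. We conclude that $X\pm Lu\in K$ with probability at least $0.99$ whenever $L\le c/(\sqrt m\log^5(2m))$.

**Preserving the density.** Let $\nu$ be general. Put $Y=-\log\rho(X)+E$, where $E$ is an independent standard exponential variable. The pair $(X,Y)$ has the log-concave density $e^{-y}$ on the closed convex set $\{y\ge-\log\rho(x)\}$. Its covariance maps $(\theta,0)$ to a vector $(u,u_0)$, and $|u_0|\le\sqrt{3m}$ by Fact A.1(e).

Condition $(X,Y)$ on a ball so large that its mass is at least $0.99$ and the new covariance $\Sigma'$ dominates half of the old one. Then $(u,u_0)/2=\Sigma'\theta'$ for some $\theta'$ with $\theta'^\top\Sigma'\theta'\le3$.

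Apply the first part of the proof to this conditioned law, and note that $\mathbb P[E>5]<0.01$. For $L'=c/(\sqrt m\log^5(2m))$, we find that with probability at least $0.97$,
$$-\log\rho(X\pm L'u)\le Y+L'|u_0|\le-\log\rho(X)+6.$$
On this event, convexity gives $\rho(X\pm Lu)\ge e^{-0.06}\rho(X)$ for all $0\le L\le L'/100$. Since $0.97e^{-0.06}>0.9$, the lemma follows. $\square$

### A.3 Proof of Theorem 2.3

**Making the measure strongly log-concave.** Condition $\mu$ on a large ball. We can arrange that the result $\mu'$ satisfies $\mu'\le2\mu$, has mean of norm at most $0.01$, and has covariance between $0.9I$ and $1.1I$.

Apply Fact A.1(c) to the isotropic image of $\mu'$, up to time $T=c/\log^2(2d)$, and map the result back. If we stop when the covariance bounds fail, Itô's isometry shows that the mean of $w\cdot x$ moves by at most $4.4T$ in mean square. So for small $c$, Markov's inequality gives a realization $\nu_0$ that is $T/2$-strongly log-concave and satisfies
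$$I/3\preceq\mathrm{Cov}(\nu_0)\preceq3I,\qquad\Big|\int w\cdot x\,d\nu_0\Big|\le\frac1{20},\qquad\int h\,d\nu_0\le4\int h\,d\mu.$$
Put $\theta'=\mathrm{Cov}(\nu_0)^{-1}\theta$. Under $\nu_0$, the variable $\theta'\cdot x$ has variance at most $3$, and its covariance with $w\cdot x$ is $\gamma$.

**Reducing the dimension.** Let $k=c_0^2L^{-2}\log^{-10}(2d)$. For a suitable $\Lambda$, we have $k\ge60$. While the current measure has dimension $m>k$, apply Lemma 2.4 with the vectors $\theta',w$, with $\delta=1/(8\log_2(2d))$, and with the norm
$$\|v\|=\|v\|_\infty+|v|/\sqrt m.$$
Choose a realization that satisfies part 2 and increases the integral of $h$ by a factor of at most $(1-4\delta)^{-1}$. One exists because $h\ge0$ and refinements preserve its integral in expectation. There are at most $\log_2d$ rounds, so the total factor is at most $2$.

Strong log-concavity keeps each covariance $\Sigma$ below $2I/T$. Since $\Sigma$ has rank $m$, we get $\mathbb E\|\Sigma^{1/2}G\|=\tilde O(1)$. Each round therefore changes $\Sigma\theta'$ by $\tilde O(m^{-1/2})$ in $\ell_\infty$ and by $\tilde O(1)$ in $\ell_2$.

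Let $\nu$ be the final measure and put $u=\mathrm{Cov}(\nu)\theta'$. Summing over the geometrically decreasing dimensions gives
$$\|u-\theta\|_\infty=\tilde O(k^{-1/2})=\tilde O(L),\qquad|u-\theta|=\tilde O(1).$$
Also $\int h\,d\nu\le8\int h\,d\mu$, and $w\cdot u=\gamma$ by part 1 of Lemma 2.4.

**Choosing the needle.** Let $\rho$ be the density of $\nu$ on its affine hull $H$, and put
$$g(x)=\min\{\rho(x+Lu),\rho(x-Lu)\}.$$
This function is log-concave, and $g(x)\le\rho(x+su)$ for $|s|\le L$. By Lemma 2.5 and the choice of $k$, we have $\int g\ge0.9$.

Under $\nu$, the variable $w\cdot x$ has variance in $[1/3,3]$ and mean at most $1/20$ in absolute value. By Fact 2.1 and Chebyshev's inequality, it has mass at least $0.2$ on each of $[-10,0]$ and $[0,10]$.

Write the points of $H$ as $z+su$ with $z\in H\cap w^\perp$, and normalize $dz$ so that $dx=\gamma\,dz\,ds$. Define $\bar g(t)=\int g(z+tu/\gamma)\,dz$. This is the density of $w\cdot x$ under $g\,dx$, and it is log-concave by Prékopa's theorem. It has mass at least $0.1$ on each of the two intervals above, so it is at least $0.01$ somewhere in each. Log-concavity then gives $\int g(z)\,dz=\bar g(0)\ge0.01$.

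Finally,
$$\int h\,d\nu\ge\int g(z)\Big(\gamma\int_{-L}^Lh(z+su)\,ds\Big)dz .$$
So some $z$ satisfies the theorem with $C_1=800$. $\square$

## Appendix B Proof of Lemma 3.1

Let $w^*$ be a unit vector attaining $\mathsf{OPT}_{p,r}$. By (2.1) and the hypothesis, $r\le r_{w^*}\le\sigma\le10^{-5}$.

**The constraint set.** With probability at least $1-\sigma$, we have $|\hat a-\mathbb E yx|\le1/16$. The opposite event contributes at most $\sigma$ to the expected error, so we fix such an $\hat a$. Then $|\hat a|\le2$.

Fact 2.1 gives $\mathbb E|w^*\cdot x|\ge1/4$. By Cauchy–Schwarz,
$$\hat a\cdot w^*\ge\tfrac14-2\sqrt{\mathrm{err}(w^*)}-\tfrac1{16}\ge\tfrac18.$$
Hence $w^*\in\mathcal W$.

Take any $w\in\mathcal W$. Put $\bar w=w/|w|$, and let $\varphi$ be its angle with $w^*$. We have $|w|\ge1/16$ and $r_w\le16\cdot10^{-5}$. Since $\hat a\cdot(\bar w+w^*)\ge1/4$, we also have $|\bar w+w^*|\ge1/8$. Thus $\sin\varphi\ge1/12$ if $\varphi\ge\pi/2$.

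**The gradient.** Choose coordinates with $\bar w\cdot x=x_1$ and $w^*\cdot x=x_1\cos\varphi+x_2\sin\varphi$. Write $\psi(t)=-\ell'(t)=e^{-|t|/\sigma}/\sigma$. The perturbed margin is $t=yx_1-r_w$, and the stochastic gradient is
$$g=-\psi(t)\,|w|^{-1}(I-\bar w\bar w^\top)\,y(x+\delta).$$
It is orthogonal to $w$, so
$$|w|\,g\cdot(w-w^*)\ge\psi(t)\big(y\,w^*\cdot x-r_{w^*}-|t|\big).\tag{B.1}$$
The density of $x_1$ is at most $1$, and there are two possible labels. Therefore $\mathbb E\,\psi(t)(r_{w^*}+|t|)\le8\sigma$.

Put $y^*=\mathrm{sgn}(w^*\cdot x)$ and $\bar\psi=\psi(x_1-r_w)+\psi(x_1+r_w)$. Then
$$\psi(t)\,y\,w^*\cdot x=\psi(y^*x_1-r_w)\,|w^*\cdot x|-\mathbf 1[y\ne y^*]\,\bar\psi\,|w^*\cdot x|.$$

For the first term, consider the rectangle $x_1\in[r_w,r_w+\sigma]$, $x_2\in[1/20,1/10]$. It has probability at least $c\sigma$. On it, $w^*\cdot x\ge r_w\cos\varphi+\sin\varphi/20$ if $\varphi\le\pi/2$, and $w^*\cdot x\ge1/240-r_w-\sigma$ otherwise. Both bounds are at least $c(r_w+\varphi)$. So $y^*=1$ and $\psi(y^*x_1-r_w)\ge1/(e\sigma)$ on the rectangle, and the first term has expectation at least $c(r_w+\varphi)$.

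For the second term, the density upper bound in Fact 2.1 gives
$$\mathbb E\,\bar\psi^2(w^*\cdot x)^2\le C(r_w^2+\sigma^2+\varphi^2)/\sigma.$$
By Cauchy–Schwarz, the second term has expectation at most $C\sqrt{\mathsf{OPT}_{p,r}/\sigma}\,(r_w+\sigma+\varphi)$.

Since $\mathsf{OPT}_{p,r}/\sigma$ is below a small constant and $1/16\le|w|\le1$, inequality (B.1) yields
$$\mathbb E\,g\cdot(w-w^*)\ge c(r_w+\varphi)-C\sigma.\tag{B.2}$$

**Convergence.** Isotropy and $r\le1$ give $\mathbb E|g|^2\le Cd/\sigma^2$. Projection onto $\mathcal W$ does not increase the distance to $w^*$. Telescoping $|w_k-w^*|^2$, we obtain
$$\frac1K\sum_{k=1}^K\mathbb E\,g_k\cdot(w_k-w^*)\le\frac2{\eta K}+\frac{C\eta d}{\sigma^2}\le C\sigma .$$
By (B.2), the average of $\mathbb E(r_{w_k}+\varphi_k)$ is $O(\sigma)$. By (2.1),
$$\mathrm{err}^{p,r}(w_k)\le\mathrm{err}(w^*)+C\varphi_k+2r_{w_k},$$
and the lemma follows. $\square$
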